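\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Err}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\proj}{\operatorname{proj}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{A square-root law for label flips in max-margin classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The max-margin solution is the counterpart in classification of the minimal norm solution of a linear inverse problem. We ask how many labels can be flipped before it moves. Consider $n$ independent labels with noise rate at least $p$. Every linear method tolerates $o(pn)$ flips at random positions. We prove that the corresponding threshold for the max-margin solution is $\sqrt{pn}$. For arbitrary inputs, $N$ flips cause a relative squared error of order at most $N/\sqrt{pn}$, times the logarithm of the range of the margin. The bound is sharp in every parameter and holds uniformly along the regularization path of the hinge loss. It follows from an inequality showing that the influences of the labels are square-summable, independently of sample size and dimension. For hinge loss diagonal descent at a constant noise rate, we show that the worst-case threshold after $t\le n$ iterations is $n/\sqrt t$.
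\end{abstract}

\section{Introduction}

In an inverse problem, the need for regularization is determined by the behavior of the exact solution under perturbations of the data. For linear equations the solution map is the pseudoinverse, and its stability can be read from the singular values \cite{EHN}. Apidopoulos, Poggio, Rosasco and Villa \cite{APRV} treat classification in the same spirit. They replace the pseudoinverse by the minimal norm separating solution, and they measure the perturbation by the Hamming distance $N$ between label vectors. For a diagonal descent method on the dual of the hinge loss, they prove convergence and a stability estimate. That estimate grows linearly with the number of iterations, which leads to an early stopping rule.

This analogy raises a question about the solution map itself: \emph{how many flipped labels does the max-margin solution tolerate when nothing is assumed on the inputs?} The map is nonlinear, and one flip can rearrange the support vectors. Indeed, we will see that the prediction at a fixed test point can be almost as sensitive to the labels as a parity function.

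Nevertheless, the solution vector obeys a universal law. If the labels are independent with noise rate at least $p$, and the flipped positions are random, the tolerance is of order $\sqrt{pn}$, divided by a logarithmic factor that we determine up to constants. Linear methods tolerate order $pn$ flips in the same model, so passing from equations to inequalities costs a square root. Diagonal descent connects the two regimes: at a constant noise rate, its worst-case tolerance falls from $n$ to $\sqrt n$ during the first $n$ iterations.

Section~\ref{sec:lin} introduces the noise model and treats linear methods. Section~\ref{sec:class} sets up the classification problem, and Section~\ref{sec:idea} describes the approach. Section~\ref{sec:main} states the results and compares them with earlier work. The proofs are collected in Appendix~\ref{app}.

\subsection{Notation}
The inputs $x_1,\dots,x_n\in\R^d$ are deterministic and form the rows of $X$. Only their Gram matrix matters, so kernel methods are included. When the inputs are linearly independent, $\sigma$ and $\kappa$ denote the least eigenvalue and the condition number of $XX^\top$. For $Y\in\{-1,1\}^n$ and $F\subset\{1,\dots,n\}$, the vector $Y^F$ is obtained by flipping the entries in $F$. We write $\proj_K$ for the projection onto a closed convex set $K$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

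\section{Background: label flips in regression}\label{sec:lin}

We use a random version of the Hamming noise model of \cite{APRV}.

\begin{assumption}[Noise model]\label{ass}
The labels $y_1,\dots,y_n$ are independent and $p\le\PP(y_i=1)\le1-p$ for some $p\in(0,1/2]$. The corrupted labels are $\tilde Y=Y^F$, where $F$ is independent of $Y$ and uniform among the sets of cardinality $N$, with $1\le N\le n/2$.
\end{assumption}

For instance, $Y$ can be any labeling observed through random classification noise of rate $p$. A tilde always marks a quantity computed from $\tilde Y$.

Minimal norm interpolation, ridge regression and the Landweber iteration started at zero all return $AY$ for a fixed matrix $A$. Let $\varepsilon=N/n$. Expanding the square and averaging over $F$ gives
\[
\E\big[\nor{A\tilde Y-AY}^2\mid Y\big]\le4\varepsilon\operatorname{tr}(A^\top A)+4\varepsilon^2\nor{AY}^2 .
\]
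By independence, $\E\nor{AY}^2\ge 2p\operatorname{tr}(A^\top A)$. Therefore
\begin{equation}\label{eq:linear}
\E\nor{A\tilde Y-AY}^2\le\frac{3N}{pn}\,\E\nor{AY}^2 .
\end{equation}
Thus $o(pn)$ flips are harmless for linear methods, whatever the inputs and the amount of regularization.

\section{Label flips: from regression to classification}\label{sec:class}

\paragraph{Explicit regularization and max margin.}
For $\lambda>0$ and $\lambda=0$ respectively, let
\[
V_\lambda(Y)=\min_w\Big\{\nor w^2+\frac2\lambda\sum_{i=1}^n(1-y_i\scal w{x_i})_+\Big\},
\qquad
V_0(Y)=\min\{\nor w^2: y_i\scal w{x_i}\ge1\ \ \forall i\},
\]
and let $w^\lambda(Y)$ be the minimizer. We set $V_0(Y)=+\infty$ if the data are not separable. Otherwise $w_*=w^0$ is the minimal norm separating solution, $w_+=w_*/\nor{w_*}$ is the max-margin direction, and $V_0^{-1/2}$ is the maximal margin.

We measure the effect of a change of labels by the truncated relative error
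\[
\Err_\lambda(Y,Y')=\min\Big\{1,\frac{\nor{w^\lambda(Y')-w^\lambda(Y)}^2}{V_\lambda(Y)}\Big\},
\]
which is set to $1$ if either solution does not exist. For $\lambda=0$ the denominator is $\nor{w_*(Y)}^2$. Since $\nor{w_+-w_+'}\le2\nor{w_*-w_*'}/\nor{w_*}$, this error controls the angle gap:
\begin{equation}\label{eq:angle}
\Gamma(Y,Y'):=1-\scal{w_+(Y)}{w_+(Y')}\le2\,\Err_0(Y,Y').
\end{equation}

\paragraph{Iterative regularization.}
Let $Z=\operatorname{diag}(Y)X$ and $\gamma=\nor{XX^\top}_{op}^{-1}$, and let $(\lambda_t)$ be positive and nonincreasing. Hinge loss diagonal descent \cite[Algorithm 1]{APRV}, started at $u_0=0$, is the iteration
\begin{equation}\label{eq:alg}
u_{t+1}=\proj_{[-1/\lambda_t,0]^n}\big(u_t-\gamma(ZZ^\top u_t+\one)\big),\qquad w_t=-Z^\top u_t .
\end{equation}
It is a projected gradient method for the dual objective $D(u)=\frac12\nor{Z^\top u}^2+\scal{\one}{u}$.

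\section{Stability via deleted and pinned constraints}\label{sec:idea}

A label asks that $\scal w{x_i}$ belong to $H_+=[1,\infty)$ or to $H_-=(-\infty,-1]$. We enlarge this alphabet to six closed intervals,
\[
\Omega=\{H_+,\ H_-,\ \R_+,\ \R_-,\ \R,\ \{0\}\}.
\]
The half-lines $\R_\pm$ are labels without margin. The state $\R$ \emph{deletes} the point, and $\{0\}$ \emph{pins} it to the decision boundary. For $\omega\in\Omega^n$, define
\begin{equation}\label{eq:V}
V(\omega)=\inf_{s\in\omega_1\times\dots\times\omega_n}\Phi(s),\qquad
\Phi(s)=\min_w\Big\{\nor w^2+\frac2\lambda\nor{Xw-s}_1\Big\}.
\end{equation}
For $\lambda=0$, the penalty is replaced by the constraint $Xw=s$. Identifying a label $\pm1$ with $H_\pm$, we have $V(Y)=V_\lambda(Y)$. We write $\omega^{i\to I}$ for $\omega$ with its $i$-th entry replaced by $I$. We also write $\omega^{(i)}=\omega^{i\to\R_\pm}$ if $\omega_i=H_\pm$, and $\omega^{(i)}=\omega$ otherwise.

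The argument has three steps. First, by convexity, choosing at random between $\R_+$ and $\R_-$ has the same effect on $V$ as choosing at random between deleting and pinning (Lemma~\ref{lem:exchange}). The value is monotone in the latter choice, and the influences of a bounded monotone function are square-summable by Bessel's inequality.

Second, this identity fails for the true labels $H_\pm$, but scaling shows that its defects have a bounded sum over the whole sample (Lemma~\ref{lem:margin}).

Third, we replace each label by a deleted or a pinned constraint, with probability $\delta$ each. The vector of influences has norm $O(\delta^{-1/2})$, which is useless as $\delta\to0$. However, its derivative in $\delta$ is the vector of influences of the total defect, so it is also $O(\delta^{-1/2})$. This singularity is integrable, and we can return to $\delta=0$ (Proposition~\ref{prop:bessel}).

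\section{Main results and stability analysis}\label{sec:main}

The first result needs no assumption on the inputs, not even separability.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, and let $\lambda\ge0$, $v>0$ and $\rho\ge1$. Let $\mathcal W$ be the event $\{v\le V_\lambda(Y)\le\rho v\}$. Then
\begin{equation}\label{eq:inf}
\Big(\sum_{i=1}^n\big(\E[\Err_\lambda(Y,Y^{\{i\}})\,1_{\mathcal W}]\big)^2\Big)^{1/2}\le\frac{21\,(2+\log\rho)}{\sqrt p}
\end{equation}
and
\begin{equation}\label{eq:flips}
\E\big[\Err_\lambda(Y,\tilde Y)\,1_{\mathcal W}\big]\le60\,(2+\log\rho)\,\frac N{\sqrt{pn}} .
\end{equation}
In particular, if the inputs are linearly independent, then
\begin{equation}\label{eq:kappa}
\E\min\Big\{1,\frac{\nor{\tilde w_*-w_*}^2}{\nor{w_*}^2}\Big\}\le60\,(2+\log\kappa)\,\frac N{\sqrt{pn}} .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
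\item[(i)] Let $0<p\le1/4$, $\rho\ge2$ and $1\le N\le n/2$, and let $\PP(y_i=-1)=p$ for all $i$. There are linearly independent inputs such that $\max_YV_0(Y)\le\rho\min_YV_0(Y)$ and
\[
\E\,\Gamma(Y,\tilde Y)\ge c\min\Big\{1,\frac{N\log\rho}{\sqrt{pn}}\Big\}.
\]
\item[(ii)] Let the labels be uniform, let $n$ be large enough, and let $N=\lfloor\sqrt n\rfloor$. There are linearly independent inputs such that $\max_YV_0(Y)\le3\min_YV_0(Y)$ and $\E\,\Gamma(Y,\tilde Y)\ge c$.
\end{enumerate}
\end{theorem}

By \eqref{eq:angle}, part (i) matches \eqref{eq:flips} in all four parameters $n,N,p,\rho$, for $p\le1/4$. With $N=1$ it also matches \eqref{eq:inf}. Part (ii) shows that the threshold $\sqrt n$ persists when $Y$ and $\tilde Y$ have the same distribution.

\begin{rem}[Influential labels]
The right-hand side of \eqref{eq:inf} does not depend on $n$. For linearly independent inputs, at most $C(2+\log\kappa)^2/(p\eta^2)$ indices $i$ satisfy $\E\,\Gamma(Y,Y^{\{i\}})\ge\eta$, however large the sample is.
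\end{rem}

\begin{rem}[Choice of the window]
Only the typical range of $V_\lambda$ matters, since the indicator in \eqref{eq:flips} can be removed at the cost of adding $\PP(\mathcal W^c)$. For $\lambda>0$ and arbitrary inputs, testing the primal problem at $0$ and the dual problem at a constant vector gives $n\min\{1/\lambda,\gamma\}\le V_\lambda\le2n/\lambda$. So $\mathcal W$ can always be made certain with $\rho=2\max\{1,1/(\gamma\lambda)\}$.
\end{rem}

\begin{rem}[Noise model]\label{rem:model}
Neither source of randomness in Assumption~\ref{ass} can be dropped. Taking $p\le1/n$ in Theorem~\ref{thm:lower}(i) shows that, for essentially deterministic labels, one random flip can rotate the solution by a constant angle. If the inputs are orthogonal and one is much shorter than the others, flipping that particular label nearly reverses the solution.
\end{rem}

\begin{rem}[Individual predictions]\label{rem:parity}
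The prediction of a linear method at a test point is a weighted majority of the labels, so it is noise stable by Peres' theorem \cite{Peres}. This fails for the max-margin solution. In Lemma~\ref{lem:signs}, choose $x$ with $\scal{v_k}x=(-1)^{\lfloor k/2\rfloor}$ for all $k$. For small $\eta$, the prediction at $x$ is $y_n(-1)^{\lfloor k(Y)/2\rfloor}$, where $k(Y)$ counts the sign changes of $Y$. For uniform labels, flipping any one of $y_2,\dots,y_{n-1}$ reverses it with probability $1/2$.
\end{rem}

\subsection{Comparison to other stability results in classification}

The closest result is \cite[Theorem 5.3]{APRV}. It bounds $\nor{\tilde w_t-w_*}$ by an optimization error plus terms of order $t\sqrt{nN}$ and $\sqrt N$, with constants depending on the dual solution. It allows arbitrary labels and flipped positions, a setting in which relative stability is impossible in general (Remark~\ref{rem:model}), and it becomes vacuous as $t\to\infty$. Similarly, the uniform stability argument of Bousquet and Elisseeff \cite{BE} gives $\nor{\tilde w^\lambda-w^\lambda}=O(N\max_i\nor{x_i}/\lambda)$, which diverges as $\lambda\to0$.

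Without regularization, leave-one-out bounds for minimal norm interpolation, polynomial in $\kappa$, are given in \cite{RRP}. For random inputs of very high effective dimension, the max-margin solution coincides with the interpolant \cite{HMX}, and the linear theory applies. The effect of label noise on the risk has been studied under distributional assumptions, for instance in \cite{CFS,Talwar,CL}. We know of no earlier bound on the effect of label flips on $w_*$ that is uniform over the inputs.

When every point is a support vector, $V_0$ is a quadratic polynomial in $Y$. Its level sets then have average sensitivity $O(\sqrt n)$, by the recent proof of the asymptotic Gotsman--Linial conjecture \cite{GL}. In general $V_0$ is only piecewise quadratic, with a piece for each support set, and that result does not apply.

Several ingredients of the proofs are classical. The identity in Lemma~\ref{lem:exchange} is the convexity argument behind the counting formulas of Wendel and Cover \cite{Wendel,Cover} and Lawrence's lopsided sets \cite{Lawrence}. Related identities hold for random orientations of graphs \cite{McD} and for projections onto the chambers of an arrangement \cite{Kab}. The use of Bessel's inequality for monotone functions is standard \cite{OD}. The lower bounds use the relation between sign changes and zeros of polynomials \cite{Karlin}, and the idea of composing threshold functions to create noise sensitivity \cite{MO}. The main new step is the interpolation that carries Bessel's inequality over to constraints with a margin.

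\subsection{Stability along the iterations}

We now consider the iteration \eqref{eq:alg} with linearly independent inputs. Let $\bar V=\max_YV_0(Y)$. Some statements use the condition
\begin{equation}\label{eq:small}
\lambda_0\le\sigma/(2\sqrt n).
\end{equation}
It is a version, valid for all labelings at once, of the requirement $\lambda_0\le\nor{u_*}^{-1}$ in \cite{APRV}.

\begin{theorem}\label{thm:iter}
Let Assumption~\ref{ass} hold, let $t\ge1$, and set $\beta_t=N\sqrt t/(pn)$.
\begin{enumerate}
\item[(i)] For every schedule,
\[
\frac1t\sum_{s=1}^t\E\nor{\tilde w_s-w_s}^2\le20\,\beta_t\bar V .
\]
Under \eqref{eq:small}, also $\E\nor{\tilde w_t-w_t}^2\le180\sqrt{\beta_t}\,\bar V$.
\item[(ii)] Under \eqref{eq:small},
\[
\E\min\Big\{1,\frac{\nor{\tilde w_t-w_*}^2}{\nor{w_*}^2}\Big\}\le120\,(2+\log\kappa)\frac N{\sqrt{pn}}+8e^{-t/\kappa}.
\]
\item[(iii)] Let $\PP(y_i=-1)=1/4$ for all $i$, let $n$ be even, and let $C\sqrt n\le N\le n/2$. There are linearly independent inputs such that, under \eqref{eq:small}, $\E\nor{\tilde w_t-w_t}^2\ge c\bar V$ whenever $N\sqrt t\ge Cn$.
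\end{enumerate}
\end{theorem}

\begin{rem}[What early stopping buys]
For $p=1/4$ and $t\le n$, parts (i) and (iii) show that the worst-case tolerance of the $t$-th iterate, relative to $\bar V$, is of order $n/\sqrt t$. At $t=n$ this reaches the tolerance of the unregularized solution. Part (ii) has no term growing with $t$, so no stopping rule is needed against $o(\sqrt{pn}/(2+\log\kappa))$ flips. In the limit $t\to\infty$, the same holds for any method converging to $w_*$, including the inertial scheme of \cite{APRV}.
\end{rem}

\section{Conclusion and possible future work}

For noisy labels and random flips, the max-margin problem is stable on every set of inputs, up to a logarithm of the range of its margin. Its tolerance is the square root of that of linear methods.

Some questions remain open. We have not proved the $\sqrt n$ law for the iterates at intermediate times $n\ll t\ll\kappa$, because they do not minimize a fixed convex problem. For uniform labels we have found the threshold, but not the sharp dependence on $N$ and $\rho$. Finally, our bounds compare $\tilde w_*$ with the solution for the uncorrupted sample. Turning them into risk bounds would require assumptions on the inputs.

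\appendix
\section{Appendix}\label{app}

Paragraph~\ref{app:gen} establishes two properties of the function $V$ in \eqref{eq:V}, and paragraph~\ref{app:pre} proves the key inequality. The three theorems are proved in the remaining paragraphs.

\subsection{General lemmas}\label{app:gen}

The function $\Phi:\R^n\to[0,\infty]$ is convex. Replacing $w$ by $\theta w$ shows that
\begin{equation}\label{eq:scale}
\Phi(\theta s)\le\theta^2\Phi(s)\qquad\text{for }\theta\ge1 .
\end{equation}
Also, $V(\omega)$ does not increase when an interval $\omega_i$ is enlarged.

\begin{lem}[Exchange]\label{lem:exchange}
For all $\omega$ and $i$, the pairs $\big(V(\omega^{i\to\R_+}),V(\omega^{i\to\R_-})\big)$ and $\big(V(\omega^{i\to\R}),V(\omega^{i\to\{0\}})\big)$ coincide up to order.
\end{lem}

\begin{proof}
The function $\varphi(\tau)=\inf\{\Phi(s):s_i=\tau,\ s_j\in\omega_j\text{ for }j\ne i\}$ is convex. The smaller of $\inf_{\R_+}\varphi$ and $\inf_{\R_-}\varphi$ is $\inf_\R\varphi$. The larger is at most $\varphi(0)$. It is also at least $\varphi(0)$, because $\varphi(0)\le\max\{\varphi(\tau'),\varphi(\tau)\}$ whenever $\tau'\le0\le\tau$.
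\end{proof}

\begin{lem}[Total cost of the margins]\label{lem:margin}
Let $0<a<b$, $L=\log(b/a)$ and
\[
g(\omega)=\log\frac{\min\{b,\max\{a,V(\omega)\}\}}{a}\in[0,L].
\]
Then $g(\omega)\ge g(\omega^{(i)})$ for all $i$, and $\sum_i\big(g(\omega)-g(\omega^{(i)})\big)\le2(1+L)$.
\end{lem}

\begin{proof}
The first claim is monotonicity. Let $U=\min\{V(\omega),b\}$ and $T=\{i:V(\omega^{(i)})<U\}$. Indices outside $T$ contribute zero to the sum. For $i\in T$ set $\pi_i=1-V(\omega^{(i)})/U\in(0,1]$. We claim that $\sum_{i\in T}\pi_i\le2$.

This is clear if $k=|T|\le2$. Otherwise, for each $i\in T$ take any $s^i$ in the product of the intervals of $\omega^{(i)}$. Each margin constraint of $\omega$ is satisfied by at least $k-1$ of these vectors, and the remaining vector has the correct weak sign. All other constraints are convex cones. Hence $\frac1{k-1}\sum_{i\in T}s^i$ is admissible for $\omega$. By \eqref{eq:scale} and convexity, after taking infima,
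\[
U\le V(\omega)\le\Big(\frac k{k-1}\Big)^2\frac1k\sum_{i\in T}V(\omega^{(i)}).
\]
Thus $\sum_{i\in T}(1-\pi_i)\ge(k-1)^2/k\ge k-2$, which proves the claim.

For $i\in T$, the number $z=g(\omega)-g(\omega^{(i)})$ satisfies $z\le L$ and $e^{-z}\ge1-\pi_i$. Therefore $\pi_i\ge1-e^{-z}\ge z/(1+z)\ge z/(1+L)$. Summing over $T$ concludes the proof.
\end{proof}

\subsection{Preliminary results}\label{app:pre}

\begin{prop}\label{prop:bessel}
Let $g:\Omega^n\to[0,L]$ satisfy, for all $\omega$ and $i$,
\begin{gather}
g(\omega^{i\to\R_+})+g(\omega^{i\to\R_-})=g(\omega^{i\to\R})+g(\omega^{i\to\{0\}}),\label{eq:H1}\\
g(\omega)\ge g(\omega^{(i)}),\qquad\sum_j\big(g(\omega)-g(\omega^{(j)})\big)\le B.\label{eq:H2}
\end{gather}
Let $Y$ be as in Assumption~\ref{ass}, and let
\[
J_i=\E\big[g(Y^{i\to H_+})+g(Y^{i\to H_-})-2g(Y^{i\to\R})\big].
\]
Then $\nor J\le(L+2B+\sqrt{2LB})/\sqrt p$. In particular, if $B=2(1+L)$, then $\nor J\le7(1+L)/\sqrt p$.
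\end{prop}

\begin{proof}
For $0\le\delta\le p/2$, define probability measures on $\Omega$ by
\[
\mu_j^\delta(H_\pm)=\PP(y_j=\pm1)-\delta,\qquad\mu_j^\delta(\R)=\mu_j^\delta(\{0\})=\delta .
\]
Let $\E_\delta$ be the expectation under their product. For $f:\Omega^n\to\R$, define $\nabla^\delta f\in\R^n$ by
\[
(\nabla^\delta f)_i=\E_\delta\big[f(\omega^{i\to\{0\}})-f(\omega^{i\to\R})\big].
\]
For $\delta>0$, the variables $\chi_i=1_{\{\omega_i=\{0\}\}}-1_{\{\omega_i=\R\}}$ are independent and centered, with variance $2\delta$. Moreover $(\nabla^\delta f)_i=\E_\delta[f\chi_i]/\delta$. Bessel's inequality gives $\nor{\nabla^\delta f}^2\le2\operatorname{Var}_\delta(f)/\delta$. Consequently,
\begin{equation}\label{eq:bessel}
0\le f\le b\quad\Longrightarrow\quad\nor{\nabla^\delta f}\le\frac b{\sqrt{2\delta}} .
\end{equation}

Set $\Psi_j^\delta(\omega)=\big(g(\omega)-g(\omega^{(j)})\big)/\mu_j^\delta(\omega_j)$ if $\omega_j=H_\pm$, and $\Psi_j^\delta(\omega)=0$ otherwise. By \eqref{eq:H2}, the sum $\Psi^\delta=\sum_j\Psi_j^\delta$ takes values in $[0,2B/p]$. By \eqref{eq:H1},
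\begin{equation}\label{eq:defect}
g(\omega^{j\to H_+})+g(\omega^{j\to H_-})-g(\omega^{j\to\R})-g(\omega^{j\to\{0\}})=\sum_{I\in\Omega}\mu_j^\delta(I)\,\Psi_j^\delta(\omega^{j\to I}).
\end{equation}
The quantity $(\nabla^\delta g)_i$ is a polynomial in $\delta$, which enters through the factors $\mu_j^\delta$ with $j\ne i$. Differentiating the $j$-th factor produces minus the left-hand side of \eqref{eq:defect}. Hence
\[
\frac d{d\delta}(\nabla^\delta g)_i=-\sum_{j\ne i}(\nabla^\delta\Psi_j^\delta)_i=-(\nabla^\delta\Psi^\delta)_i .
\]
The last equality holds because $\Psi_i^\delta$ vanishes when $\omega_i$ is $\R$ or $\{0\}$. Applying \eqref{eq:bessel} to both $g$ and $\Psi^\delta$, we obtain
\begin{equation}\label{eq:integrate}
\nor{\nabla^0g}\le\nor{\nabla^{p/2}g}+\int_0^{p/2}\frac{2B}{p\sqrt{2\delta}}\,d\delta\le\frac{L+2B}{\sqrt p}.
\end{equation}

Finally, \eqref{eq:defect} at $\delta=0$ gives $J_i=(\nabla^0g)_i+\E_0\Psi_i^0$. The numbers $\E_0\Psi_i^0$ lie in $[0,2L]$ and their sum is at most $B/p$. Their Euclidean norm is therefore at most $\sqrt{2LB/p}$. Adding this to \eqref{eq:integrate} concludes the proof.
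\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $g$ as in Lemma~\ref{lem:margin}, with $a=ve^{-1/2}$ and $b=\rho ve^{1/2}$, so that $L=1+\log\rho$. By Lemmas~\ref{lem:exchange} and~\ref{lem:margin}, Proposition~\ref{prop:bessel} applies with $B=2(1+L)$. It also applies to every function obtained from $g$ by freezing some coordinates.

\paragraph{A pointwise bound.}
Let $S$ be any set of indices, and let $Y^{-S}$ be $Y$ with the entries in $S$ replaced by $\R$. We show that
\begin{equation}\label{eq:pointwise}
\Err_\lambda(Y,Y^S)\,1_{\mathcal W}\le3\big(g(Y)+g(Y^S)-2g(Y^{-S})\big).
\end{equation}
Both $z=g(Y)-g(Y^{-S})$ and $z'=g(Y^S)-g(Y^{-S})$ are nonnegative. So we may assume that $\mathcal W$ holds and that $z+z'<1/3$. On $\mathcal W$ we have $g(Y)\in[1/2,L-1/2]$. Hence all three values of $g$ lie in $(0,L)$, and no truncation occurs.

Let $w^-$ solve the problem with the points in $S$ deleted. Its objective is $\nor w^2$ plus a convex function, and it lies below the objectives for $Y$ and $Y^S$. By strong convexity,
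\begin{align*}
\nor{w^\lambda(Y)-w^-}^2&\le V(Y)-V(Y^{-S})\le z\,V(Y),\\
\nor{w^\lambda(Y^S)-w^-}^2&\le V(Y^S)-V(Y^{-S})\le z'\,V(Y^S)\le e^{1/3}z'\,V(Y).
\end{align*}
Since $2e^{1/3}<3$, this proves \eqref{eq:pointwise}.

\paragraph{One flip.}
For $S=\{i\}$, the expectation of the right-hand side of \eqref{eq:pointwise} is $3J_i$. Proposition~\ref{prop:bessel} gives \eqref{eq:inf}.

\paragraph{Several flips.}
Order $F$ uniformly at random as $i_1,\dots,i_N$, and let $Y'$ be either $Y$ or $\tilde Y$. Let $\omega^k$ be $Y'$ with the entries $i_{k+1},\dots,i_N$ replaced by $\R$. Then $\omega^0=Y^{-F}$ and $\omega^N=Y'$.

Fix $k$, and condition on the indices $i_l$ and the labels $y_{i_l}$ for $l\ne k$. Freeze these $N-1$ coordinates of $g$ at their values in $\omega^k$. The other $n'=n-N+1\ge n/2$ labels keep their original law. The index $i_k$ is uniform among their positions and independent of them. Let $J\in\R^{n'}$ be the vector of Proposition~\ref{prop:bessel} for the frozen function. By monotonicity, the conditional mean of $g(\omega^k)-g(\omega^{k-1})$ is at most
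\[
\frac1{n'}\sum_iJ_i\le\frac{\nor J}{\sqrt{n'}}\le\frac{7\sqrt2\,(1+L)}{\sqrt{pn}} .
\]
Sum over $k$ and over the two choices of $Y'$, and apply \eqref{eq:pointwise}. Since $42\sqrt2<60$, we get \eqref{eq:flips}.

For linearly independent inputs, $\nor{Xw_*}^2\ge n$ and the minimal norm interpolant is feasible. Thus $\gamma n\le V_0(Y)\le n/\sigma$ for all $Y$. Taking $v=\gamma n$ and $\rho=\kappa$ gives \eqref{eq:kappa}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $k(Y)$ be the number of indices $i<n$ with $y_i\ne y_{i+1}$. We first construct inputs for which the solution essentially depends only on $k(Y)$ and $y_n$.

\begin{lem}\label{lem:signs}
Let $\psi:\{0,\dots,n-1\}\to\R$ be strictly increasing. Choose $\alpha_0,\dots,\alpha_{n-1}>0$ so that the vectors $v_k=(0,\dots,0,\alpha_k,\dots,\alpha_{n-1})$ have norms $e^{-\psi(k)}$. There are linearly independent inputs in $\R^n$, depending on $\eta>0$, such that for every $Y$,
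\[
w_*(Y)\longrightarrow y_n\frac{v_{k(Y)}}{\nor{v_{k(Y)}}^2}\qquad\text{as }\eta\to0 .
\]
\end{lem}

\begin{proof}
Identify $w$ with the polynomial $f_w(\tau)=\sum_{j=0}^{n-1}\alpha_jw_j\tau^j$. For $\eta<1/n$, define the inputs by $\scal w{x_i}=\eta^{-n}f_w(i\eta)$ for $i<n$, and $\scal w{x_n}=f_w(1)$. They are linearly independent because the nodes are distinct.

Let $k=k(Y)$ and $r(\tau)=\nor{v_k}^{-2}\sum_{j\ge k}\alpha_j^2\tau^{j-k}$. The polynomial
\[
f(\tau)=y_n\,r(\tau)\prod_{i:\,y_i\ne y_{i+1}}\frac{\tau-(i+\frac12)\eta}{1-(i+\frac12)\eta}
\]
has degree $n-1$. It satisfies $f(1)=y_n$ and $y_if(i\eta)\ge r(0)(\eta/2)^{n-1}$ for $i<n$, so it is feasible for small $\eta$. The corresponding vector tends to $y_nv_k/\nor{v_k}^2$. Hence $\limsup\nor{w_*}\le1/\nor{v_k}$. By the equality case of the Cauchy--Schwarz inequality, it suffices to show that every limit point $w$ of $w_*$ satisfies $y_n\scal w{v_k}\ge1$.

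Let $k'$ be the number of sign changes of $(y_1,\dots,y_{n-1})$. The polynomial $f_{w_*}$ has $k'$ distinct zeros $z_j\in(0,(n-1)\eta)$. Write $f_{w_*}=q_\eta\prod_j(\tau-z_j)$, so that $y_{n-1}q_\eta((n-1)\eta)>0$. Division by monic polynomials is continuous. In the limit, therefore, $f_w=\tau^{k'}q$ with $y_{n-1}q(0)\ge0$. In other words, $w_j=0$ for $j<k'$, and $y_{n-1}w_{k'}\ge0$.

If $y_n=y_{n-1}$, then $k=k'$. Otherwise $k=k'+1$ and $y_nw_{k'}\le0$. In both cases $y_n\scal w{v_k}\ge y_nf_w(1)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Write $k=k(Y)$, $\tilde k=k(\tilde Y)$ and $s=\sqrt{pn}$. The Efron--Stein inequality gives $\operatorname{Var}k\le4s^2$, so $\PP(|k-\E k|>12s)\le1/36$.

The indicator of $y_i\ne y_{i+1}$ changes exactly when one of the two labels is flipped and the other is not. In that case its mean increases by $(1-2p)^2$. Hence
\[
\E(\tilde k-k)=\frac{2N(n-N)}n(1-2p)^2\ge\frac N4 .
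\]
Since $\tilde k-k\le2N$, it follows that $\PP(\tilde k-k\ge N/8)\ge1/16$. So, with probability at least $1/30$, both $|k-\E k|\le12s$ and $\tilde k-k\ge N/8$.

Let $I=[\E k-12s,\E k+13s]$, and apply Lemma~\ref{lem:signs} with
\[
\psi(j)=\frac{\log\rho}5\Big(\frac{\proj_I(j)}{25s}+\frac jn\Big).
\]
In the limit $\eta\to0$ we have $V_0=e^{2\psi(k)}$, which varies by a factor of at most $\rho^{4/5}$. In the same limit, $\Gamma(Y,\tilde Y)\ge1-e^{-|\psi(\tilde k)-\psi(k)|}$. On the event above,
\[
\psi(\tilde k)-\psi(k)\ge\frac{\log\rho}{125}\min\Big\{1,\frac N{8s}\Big\}.
\]
Since $\rho\ge2$ and there are finitely many labelings, the claim follows for small $\eta$.
\end{proof}

For uniform labels the number of sign changes has no drift. We use blocks of labels to switch linear equations on and off, in a system that is close to being square.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
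\emph{Step 1: blocks.}
Let $m=2r+1$ be the largest odd integer with $m^2\le n-2$. Index the first $m^2$ labels by pairs $(j,l)$, where $j\le m$ is the block and $l\le m$ is the position. Let $k_j$ be the number of sign changes within block $j$, and define the cone
\[
I_j(Y)=\{q(0):\ q\text{ is a polynomial},\ \deg q\le r,\ y_{jl}\,q(l)\ge0\text{ for }1\le l\le m\}.
\]
If $k_j<r$, then $I_j=\R$. Indeed, place a root at the midpoint of each sign change, with or without an additional root at $1/2$. If $k_j>r$, then $I_j=\{0\}$. Indeed, the divided difference of $q$ on $r+2$ nodes with alternating labels is zero, and all its terms have the same weak sign. So $q$ vanishes at these nodes, and $q=0$.

\emph{Step 2: inputs.}
Let $\xi_1,\dots,\xi_m\in\R^\nu$ be vectors to be chosen, let $e\in\R^\nu$ be a unit vector, and let $\tau=m^{-1/4}$. On vectors $W=(w,a,b,z,s)\in\R^\nu\times\R\times\R\times\R^{mr}\times\R^{n-2}$, define the inputs by
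\begin{gather*}
\scal W{x_{jl}}=M^2\Big(\scal w{\xi_j}+M\sum_{h=1}^rz_{jh}l^h\Big)+Ms_{jl},\qquad
\scal W{x_i}=Ms_i\quad(m^2<i\le n-2),\\
\scal W{x_{n-1}}=\tau b,\qquad\scal W{x_n}=\scal we+\tau a .
\end{gather*}
Each input has a private coordinate, so they are linearly independent. Let
\[
K(Y)=\{w:\scal w{\xi_j}\in I_j(Y)\ \ \forall j\},\qquad\pi=\proj_{K(Y)}(y_ne),\qquad\phi=\nor\pi^2 .
\]
We claim that, as $M\to\infty$,
\begin{equation}\label{eq:limit}
w_*(Y)\longrightarrow\Big(\frac\pi{\phi+\tau^2},\ \frac{y_n\tau}{\phi+\tau^2},\ \frac{y_{n-1}}\tau,\ 0,\ 0\Big).
\end{equation}
Since $\scal w{y_ne}\le\scal w\pi$ on $K(Y)$, with equality at $w=\pi$, the right-hand side is the shortest vector satisfying $w\in K(Y)$ and the last two constraints. It becomes feasible after taking suitable $z=O(1/M)$ and $s_i=y_i/M$.

Conversely, divide the block constraints by $M^2$ and eliminate $z$. They then state that $(w,s/M)$ lies in a fixed projection of a polyhedral cone, which is closed. Since $w_*(Y)$ stays bounded, its limit points satisfy $w\in K(Y)$. This proves \eqref{eq:limit}.

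The limit has squared norm $(\phi+\tau^2)^{-1}+\tau^{-2}\in[\tau^{-2},2\tau^{-2}]$. So it suffices to bound from below the expected angle gap of the limit vectors, which we again call $\Gamma$.

\emph{Step 3: how many blocks switch.}
Define
\[
\mathcal A=\{j:k_j>r,\ \tilde k_j>r\},\qquad\mathcal B=\{j:k_j\ge r\},\qquad\mathcal T=\{j:k_j<r<\tilde k_j\}.
\]
The $k_j$ are independent $\mathrm{Bin}(2r,1/2)$ variables, so $\operatorname{Var}|\mathcal B|\le m/4$. If block $j$ contains $N_j$ flips and $j\in\mathcal B\setminus\mathcal A$, then $r\le k_j\le r+2N_j$. Hence $\E|\mathcal B\setminus\mathcal A|\le C(m+2N)/\sqrt m\le C\sqrt m$.

Since $mN/n\to1$, a given block contains exactly one flip, at an interior position, with probability tending to $1/\exp(1)>1/3$. So, with probability at least $1/6$, there are at least $m/6$ such blocks. Given $F$, they belong to $\mathcal T$ independently, each with probability
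\[
\tfrac14\,\PP\big(\mathrm{Bin}(2r-2,\tfrac12)=r-1\big)\ge c/\sqrt m .
\]
Thus $\PP(|\mathcal T|\ge c\sqrt m)\ge1/12$ for large $n$.

Take $\nu=\lceil\E|\mathcal B|+C_0\sqrt m\rceil$ with $C_0$ a large constant, so that $m/2\le\nu\le2m$ for large $n$. By the Chebyshev and Markov inequalities, with probability at least $1/24$,
\begin{equation}\label{eq:good}
|\mathcal T|\ge c\sqrt m,\qquad\sqrt m\le\nu-|\mathcal B|\le\nu-|\mathcal A|\le C\sqrt m .
\end{equation}

\emph{Step 4: random equations.}
Fix $(Y,F)$ satisfying \eqref{eq:good}, and let the $\xi_j$ be independent standard Gaussian vectors. Write $U_S$ for the orthogonal complement of $\{\xi_j:j\in S\}$. Then
\[
U_{\mathcal B}\subset K(Y)\subset U_{\mathcal A},\qquad K(\tilde Y)\subset U_{\mathcal A\cup\mathcal T}.
\]
The variable $\nor{\proj_{U_S}e}^2$ has a Beta law, with mean $(\nu-|S|)/\nu$ and relative variance at most $2/(\nu-|S|)$. The number $\phi$ lies between these variables for $S=\mathcal B$ and $S=\mathcal A$. Therefore $c\tau^2\le\phi\le C\tau^2$ with probability at least $1/2$.

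Let $h\in U_{\mathcal A}$ be the $\R^\nu$ component of the vector \eqref{eq:limit} after normalization. On the last event,
\[
\nor h^2\ge\frac{\phi\tau^2}{2(\phi+\tau^2)^2}\ge c .
\]
The corresponding component for $\tilde Y$ lies in $U_{\mathcal A\cup\mathcal T}$, so $\Gamma\ge\frac12\operatorname{dist}(h,U_{\mathcal A\cup\mathcal T})^2$.

The vector $h$ depends only on $(\xi_j)_{j\in\mathcal B}$, and $\mathcal T$ is disjoint from $\mathcal B$. Conditionally on these vectors, $U_{\mathcal A\cup\mathcal T}$ is a uniformly random subspace of $U_{\mathcal A}$ of codimension $\min\{|\mathcal T|,\nu-|\mathcal A|\}$. The conditional mean of $\Gamma$ is therefore at least
\[
\frac12\nor h^2\min\Big\{1,\frac{|\mathcal T|}{\nu-|\mathcal A|}\Big\}\ge c .
\]
By Fubini's theorem, some deterministic choice of the $\xi_j$ gives $\E\,\Gamma\ge c$. It remains to take $M$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iter}}

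We first record standard estimates for the projected gradient method.

\begin{lem}\label{lem:pg}
Fix $Y$ and let $V=V_0(Y)$. For every schedule, $\nor{u_t}^2\le\gamma tV$ and $\nor{w_t}^2\le4V$. Under \eqref{eq:small}, for $t\ge1$ and $j\ge0$,
\[
\nor{w_t-w_*}^2\le e^{-t/\kappa}V,\qquad\nor{w_{t+j}-w_t}^2\le jV/t .
\]
\end{lem}

\begin{proof}
By duality, $\min_{u\le0}D(u)=-V/2$, and the minimizer $u_*$ satisfies $w_*=-Z^\top u_*$. Let $\delta_s=u_{s+1}-u_s$. The boxes are nested, so $D(u_{s+1})\le D(u_s)-\nor{\delta_s}^2/(2\gamma)$. Hence $\sum_s\nor{\delta_s}^2\le\gamma V$, which gives the bound on $u_t$. Also,
\[
-V/2\le D(u_t/2)=D(u_t)/2-\nor{w_t}^2/8\le-\nor{w_t}^2/8,
\]
which gives the bound on $w_t$.

Now assume \eqref{eq:small}. We have $\nor{u_*}^2\le V/\sigma\le n/\sigma^2$. The iteration projected on the whole negative orthant is nonexpansive and fixes $u_*$. Its iterates thus have norm at most $2\nor{u_*}\le1/\lambda_0$, and it coincides with \eqref{eq:alg}.

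The point $u_{s+1}$ then minimizes, over $u\le0$, a quadratic model lying between $D(u)$ and $D(u)+\frac12(1/\gamma-\sigma)\nor{u-u_s}^2$. Test this model at $u=u_s+(u_*-u_s)/\kappa$ and use the $\sigma$-strong convexity of $D$. This gives
\[
D(u_{s+1})-D(u_*)\le(1-1/\kappa)\big(D(u_s)-D(u_*)\big).
\]
Expanding $D$ at $u_*$ yields $\nor{w_t-w_*}^2\le2(D(u_t)-D(u_*))\le e^{-t/\kappa}V$.

Finally, $\nor{\delta_{s+1}}^2\le\nor{(\mathrm{Id}-\gamma ZZ^\top)\delta_s}^2\le\nor{\delta_s}^2-\gamma\nor{w_{s+1}-w_s}^2$. So $\nor{\delta_s}$ is nonincreasing, and
\[
\sum_{s\ge t}\nor{w_{s+1}-w_s}^2\le\nor{\delta_t}^2/\gamma\le V/t .
\]
The last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}(i)]
Let $a_s=-\operatorname{diag}(Y)u_s$ and $f_s=Xw_s$, so that $w_s=X^\top a_s$. The coordinate $a_{s+1,i}$ is the projection of $a_{s,i}+\gamma(y_i-f_{s,i})$ onto $y_i[0,1/\lambda_s]$. For $i\notin F$ this rule is the same in the two runs.

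Let $d_s=a_s-\tilde a_s$, and note that $\scal{d_s}{f_s-\tilde f_s}=\nor{w_s-\tilde w_s}^2\ge\gamma\nor{f_s-\tilde f_s}^2$. By nonexpansiveness of the projections,
\[
\sum_{i\notin F}d_{s+1,i}^2\le\sum_{i\notin F}d_{s,i}^2-\gamma\nor{w_s-\tilde w_s}^2+2\gamma\sum_{i\in F}d_{s,i}(f_{s,i}-\tilde f_{s,i}).
\]
Set $\theta=2/(\gamma\sqrt t)$ and $e_i(Y)=\frac1t\sum_{s=1}^t(\theta a_{s,i}^2+\theta^{-1}f_{s,i}^2)$. Summing over $0\le s\le t$ and using Young's inequality,
\begin{equation}\label{eq:avg}
\frac1t\sum_{s=1}^t\nor{w_s-\tilde w_s}^2\le2\sum_{i\in F}\big(e_i(Y)+e_i(\tilde Y)\big).
\end{equation}
By Lemma~\ref{lem:pg}, $\sum_ie_i\le b:=4\sqrt t\,\bar V$ for every labeling. Hence $\E\sum_{i\in F}e_i(Y)\le Nb/n\le Nb/(2pn)$.

For the other term, write $F=F'\cup\{i\}$, with $F'$ uniform of size $N-1$ and $i$ uniform outside $F'$. Given $F'$ and $i$, the law of $Y^F$ has density at most $1/p$ with respect to that of $Y^{F'}$. Therefore
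\[
\E\sum_{j\in F}e_j(\tilde Y)=N\,\E e_i(Y^F)\le\frac Np\,\E e_i(Y^{F'})\le\frac{2Nb}{pn}.
\]
Substituting in \eqref{eq:avg} gives the bound $5Nb/(pn)=20\beta_t\bar V$.

For the last iterate we may assume $\beta_t\le1$, since $\nor{w_t-\tilde w_t}^2\le16\bar V$. By Lemma~\ref{lem:pg},
\[
\nor{w_t-\tilde w_t}^2\le3\nor{w_{t+j}-\tilde w_{t+j}}^2+6j\bar V/t .
\]
Average over $0\le j<\lceil t\sqrt{\beta_t}\rceil$, and use the bound just proved at time $2t$. This gives $\E\nor{w_t-\tilde w_t}^2\le(120\sqrt2+6)\sqrt{\beta_t}\,\bar V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}(ii)]
If $\Err_0(Y,\tilde Y)<1$, then $\nor{\tilde w_*}\le2\nor{w_*}$. Lemma~\ref{lem:pg} then gives
\[
\nor{\tilde w_t-w_*}^2\le\big(2\,\Err_0(Y,\tilde Y)+8e^{-t/\kappa}\big)\nor{w_*}^2 .
\]
If $\Err_0(Y,\tilde Y)=1$, the corresponding bound on the truncated error is trivial. We conclude by \eqref{eq:kappa}.
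\end{proof}

The lower bound uses Gaussian inputs close to the limit of separability. We need the following facts about a $\nu\times k$ matrix $G$ with independent standard Gaussian entries.
\begin{enumerate}
\item[(G)] (Gordon \cite{Gordon}, with Gaussian concentration.) With probability at least $1-e^{-s^2/2}$, every $a\in\R^k_+$ satisfies $\nor{Ga}\ge(\sqrt{\nu-1}-\sqrt{k/2}-s)\nor a$. With probability at least $1-e^{-s^2/2}$, also $\nor G_{op}\le\sqrt\nu+\sqrt k+s$.
\item[(W)] (Wendel \cite{Wendel}.) If $k\ge2\nu$, then $\ker G$ contains a nonzero nonnegative vector with probability at least $1/2$.
\item[(K)] (Kashin \cite{Kashin}, Garnaev and Gluskin \cite{GG}.) If $k/6\le\nu<k$, then with probability tending to $1$ as $k\to\infty$, every $a\in\ker G$ satisfies $\nor a_1\ge c\sqrt k\,\nor a$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:iter}(iii)]
Let $m=n/2$. The hypothesis $C\sqrt n\le N\le n/2$ lets us assume that $n$ is large. Let $S=\{j\le m:y_{2j-1}\ne y_{2j}\}$ and $k=|S|$, so that $k\sim\mathrm{Bin}(m,3/8)$. We have $\tilde k-k\le N$ and
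\[
\E(\tilde k-k)=\frac{N(n-N)}{4(n-1)}\ge\frac N8 .
\]
So $\tilde k-k\ge N/16$ with probability at least $1/16$. For $C$ large, $|k-3m/8|\le N/64$ with probability at least $31/32$. Set $\nu=\lfloor3m/16+3N/128\rfloor$, so that $m/6\le\nu<m$. With probability at least $1/32$,
\begin{equation}\label{eq:cross}
\nu-1-k/2\ge N/64-2\qquad\text{and}\qquad\tilde k\ge2\nu .
\end{equation}

Let $G$ be a $\nu\times m$ standard Gaussian matrix, and let $g_j$ be the columns of $G/\sqrt n$. For $0<\eta\le1$, with $e_j$ denoting coordinate vectors, define inputs in $\R^\nu\times\R^m\times\R^n$ by
\[
x_{2j-1}=(g_j,\ e_j,\ \sqrt\eta\,e_{2j-1}),\qquad x_{2j}=(-g_j,\ e_j,\ \sqrt\eta\,e_{2j}).
\]
Fix $(Y,F)$ satisfying \eqref{eq:cross}. By (G), (W) and (K), the following three events hold together with probability at least $1/3$ over $G$.
\begin{enumerate}
\item[(a)] $\nor G_{op}\le3\sqrt n$.
\item[(b)] The convex hull of $\{y_{2j-1}g_j:j\in S\}$ is at distance at least $cN/n^{3/2}$ from the origin.
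\item[(c)] There is a nonzero $a\ge0$, supported on $\tilde S$, with $\sum_ja_j\tilde y_{2j-1}g_j=0$ and $\nor a_1\ge c\sqrt n\,\nor a$.
\end{enumerate}
For (b), we used $\sqrt{\nu-1}-\sqrt{k/2}-3\ge cN/\sqrt n$, and the fact that $\nor a\ge n^{-1/2}$ on the simplex.

By (b), there is $w$ with $y_{2j-1}\scal w{g_j}\ge1$ for $j\in S$ and $\nor w^2\le Cn^3/N^2$. Set $z_j=0$ for $j\in S$, and $z_j=y_{2j}(1+|\scal w{g_j}|)$ otherwise. Then $(w,z,0)$ is feasible for $Y$, and (a) gives
\[
V_0(Y)\le C_1n^3/N^2 .
\]

By (c), the vector $\sum_ja_j(\tilde y_{2j-1}x_{2j-1}+\tilde y_{2j}x_{2j})$ has norm $\sqrt{2\eta}\,\nor a$. Its inner product with $\tilde w_*$ is at least $2\nor a_1$. Hence
\[
V_0(\tilde Y)\ge c_1n/\eta .
\]

We may assume $c_1\le C_1$, and we choose $\eta=c_1N^2/(4C_1n^2)$. Then $\nor{\tilde w_*}\ge2\nor{w_*}$. By (a), the eigenvalues of $XX^\top$ lie in $[\eta,21]$. Thus $\bar V\le n/\eta$ and $\kappa\le21/\eta$.

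If $N\sqrt t\ge Cn$ with $C$ large, then $t\ge5\kappa$. By Lemma~\ref{lem:pg}, both runs are then within relative distance $1/8$ of their limits. So
\[
\nor{\tilde w_t-w_t}\ge\tfrac78\nor{\tilde w_*}-\tfrac98\nor{w_*}\ge\tfrac5{16}\sqrt{c_1\bar V}.
\]
By Fubini's theorem, there is a deterministic $G$ for which this holds for all such $t$, with probability at least $1/96$ over $(Y,F)$.
\end{proof}

\end{document}
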